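# Best Linear Smoothers for Random Designs With Correlated Errors

Claude

*Autonomous unpublished manuscript*

For independent data, Fan (1992) found the linear minimax risk κn^{-4/5} for estimating a regression function with a bounded second-order Taylor remainder at a point. We remove the independence of the errors. The design stays iid, and the error correlation matrix Γ is known, with eigenvalues bounded away from zero. The factor n^{-4/5} turns out to be a squared ℓ_{5/3} norm: the risk is governed by the minimum of σ²(x)b′Γb + κ‖b‖²_{5/3} over vectors b that sum to 1. Under a local smoothness condition on the variance function, this minimum gives the order of the risk whenever it tends to zero. It gives the exact constant for stationary errors with a spectral density, however long their memory, and a best smoother then assigns each observation its own Epanechnikov bandwidth. For regular designs on an interval, adding a global Hölder bound of order α > 1/2 leads to a closed-form constant for every such Γ that allows the mean to be estimated consistently. For short-memory errors or bounded clusters, the correlation cannot be used to lower the constant if α < 2/5, and can be used fully if α > 2/5.

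KEY WORDS: Clustered data; Linear smoother; Long memory; Minimax efficiency; Working independence.

## 1. INTRODUCTION

Regression data are often collected over time or in groups, so that the errors are correlated even when the covariates are not. Suppose that

$$Y_i=m(X_i)+\sigma(X_i)e_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $X_i$ are iid with density $f$. Given the design, the $e_i$ have mean 0, variance 1, and a nonrandom correlation matrix $\Gamma=\Gamma_n$. We estimate $m(x)$ at a fixed point $x$ over the class

$$\mathcal C_2=\{m(y)=a_0+a_1(y-x)+r(y):\ a_0,a_1\in\mathbb R,\ |r(y)|\le C(y-x)^2/2\}.$$

For $\Gamma=I$, Theorem 3 of Fan (1992) states that the minimax conditional risk among linear smoothers is $\kappa n^{-4/5}(1+o_P(1))$, where

$$\kappa=\frac34\,15^{-1/5}\left(\frac{\sqrt C\,\sigma^2(x)}{f(x)}\right)^{4/5},$$

and that the local linear smoother with the Epanechnikov kernel attains it. For independent data, the theory has since been extended to higher orders and dimensions (Fan, Gasser, Gijbels, Brockmann, and Engel 1997) and to boundary points (Cheng, Fan, and Marron 1997). Comparisons with nonlinear estimators were made by Fan (1993) and Young (2026).

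For correlated data, the closest result is that of Chen, Fan, and Jin (2008), who proved linear minimax efficiency for clustered observations. They found that ignoring the correlation costs nothing when the covariates in a cluster have a continuous joint density. Yet Wang (2003) and Xiao, Linton, Carroll, and Mammen (2003) did reduce the variance by using the correlation. Under long memory, Csörgő and Mielniczuk (1999) obtained limit laws for kernel estimators. Yang (2001) showed that the minimax $L_2$ rate is the worse of the rate for independent errors and a rate determined by the dependence alone; see also Efromovich (1999). These long-memory results do not give the pointwise minimax constant.

What, then, is the best linear smoother when the errors are correlated, and when does it use the correlation? Table 1 summarizes our answers. In it, $\mathcal C_{2,\alpha}$ is the part of $\mathcal C_2$ whose remainders also obey a global Hölder bound of order $\alpha$, and

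$$v_n=n^{-2}\mathbf 1'\Gamma\mathbf 1,\qquad V_n=(\mathbf 1'\Gamma^{-1}\mathbf 1)^{-1},\qquad T_n=\operatorname{tr}\Gamma^{-1}.$$

*Table 1. Asymptotic Linear Minimax Risk (Under the Conditions Stated in Section 4)*

| Errors | Class | Risk |
|---|---|---|
| Independent (Fan 1992) | $\mathcal C_2$ | $\kappa n^{-4/5}$ |
| Stationary with a spectral density | $\mathcal C_2$ | $\min_{\mathbf 1'b=1}\{\sigma^2(x)b'\Gamma b+\kappa\lVert b\rVert_{5/3}^2\}$ |
| Any $\Gamma$ with $V_n\to0$ | $\mathcal C_{2,\alpha}$, $\alpha>1/2$ | $\sigma^2(x)V_n+\kappa T_n^{-4/5}$ |
| Short memory or bounded clusters | $\mathcal C_{2,\alpha}$, $\alpha<2/5$ | $\kappa n^{-4/5}$ |
| Short memory or bounded clusters | $\mathcal C_{2,\alpha}$, $\alpha>2/5$ | $\kappa T_n^{-4/5}$ |

The second row is the main result, and it contains Fan's theorem. The last two rows reconcile the conclusions of Chen et al. and of Wang, and locate the smoothness at which one gives way to the other. Unlike those authors, we do not allow dependent covariates within a cluster.

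Section 2 constructs the smoother, Section 3 gives the conditions and the risk of the local linear smoother, and Section 4 states the minimax results. Section 5 contains examples. Proofs are in the Appendix.

## 2. OBSERVATION-SPECIFIC BANDWIDTHS

Throughout, $\Gamma$, $f$, $\sigma$, and $C$ are regarded as known. Let $K(y)=\frac34(1-y^2)_+$, $K_h(y)=K(y/h)/h$, and $H=\{15\sigma^2(x)/(f(x)C^2)\}^{1/5}$. Write $\hat m_0$ for the local linear smoother with kernel $K$ and bandwidth $Hn^{-1/5}$.

Each observation contributes about $1/n$ to $\hat m_0$ on average. With correlated errors, unequal contributions $b_i$ may be better. Let $b$ be the unique minimizer in

$$\Phi_n=\min_{\mathbf 1'b=1}\Big\{\sigma^2(x)\,b'\Gamma b+\kappa\Big(\sum_{i=1}^n|b_i|^{5/3}\Big)^{6/5}\Big\}.\tag{2.1}$$

Hölder's inequality and the choice $b=\mathbf 1/n$ give

$$\kappa n^{-4/5}\le\kappa\|b\|_{5/3}^2\le\Phi_n\le\sigma^2(x)v_n+\kappa n^{-4/5}.\tag{2.2}$$

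Fix $h_0>0$ such that $f\ge f(x)/2$ within distance $h_0$ of $x$, and put

$$h_i=H\Big(\frac{|b_i|}{\|b\|_{5/3}}\Big)^{1/3},\qquad w_i=\frac{b_i\,\sigma(x)}{\sigma(X_i)f(X_i)}K_{h_i\wedge h_0}(X_i-x),\tag{2.3}$$

with $w_i=0$ if $b_i=0$. Division by $f(X_i)$ is the internal normalization discussed by Jones, Davies, and Park (1994).

A small correction makes the weights reproduce straight lines. With $\delta=n^{-1/5}$, let

$$d_i=\frac{3(X_i-x)1(|X_i-x|\le\delta)}{2n\delta^3f(X_i)\sigma(X_i)},\qquad \vartheta=\frac{\sum w_j(X_j-x)}{\sum d_j(X_j-x)},\qquad \bar w_i=\frac{w_i-\vartheta d_i}{\sum_j(w_j-\vartheta d_j)}.\tag{2.4}$$

Our smoother is $\hat m_\Gamma(x)=\sum\bar w_iY_i$. It is set to 0 if a denominator vanishes.

## 3. ASYMPTOTIC PROPERTIES

Each result uses some of the following conditions.

1. The density $f$ is bounded, and is continuous and positive at $x$.
2. The function $\sigma$ is bounded away from 0 and infinity, and is continuous at $x$.
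3. All eigenvalues of all $\Gamma_n$ are at least some $\gamma>0$.
4. As $y\to x$, $\sigma(y)=\sigma(x)+\sigma'(x)(y-x)+O((y-x)^2)$.
5. Either (i) $\Gamma_{jk}=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{\mathrm i(j-k)\omega}S(\omega)\,d\omega$ for a fixed spectral density $S$, or (ii) the operator norms $\|\Gamma_n\|$ are bounded.
6. The support of $f$ is a compact interval $\mathcal X$ with $x$ in its interior. On $\mathcal X$, $f$ is bounded away from 0 and $\sigma$ is Lipschitz.

Condition 5(i) requires no mixing, no rate of decay of the correlations, and no continuity or boundedness of $S$. Under it, Condition 3 means that $S\ge\gamma$ almost everywhere.

Under Condition 6, for fixed $0<\alpha\le1$ and $L>0$, let $\mathcal C_{2,\alpha}$ consist of the members of $\mathcal C_2$ with $|r(y)-r(z)|\le L|y-z|^\alpha$ on $\mathcal X$. Risk always means $E[(\hat m(x)-m(x))^2\mid X_1,\dots,X_n]$.

**Proposition 1.** Under Conditions 1–3 and 5, the maximum risk of $\hat m_0$ over $\mathcal C_2$ is
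$$\{\sigma^2(x)v_n+\kappa n^{-4/5}\}(1+o_P(1)).$$
If Condition 6 also holds, the same is true over $\mathcal C_{2,\alpha}$.

Thus the local linear smoother corresponds to the point $b=\mathbf 1/n$ in (2.1).

*Remark 1.* Fan also required each $m$ to have a bounded continuous second derivative, with no common bound. This changes no maximum risk over $\mathcal C_2$, because the risk involves only finitely many values of $m$.

## 4. BEST LINEAR SMOOTHERS

A linear smoother has the form $\sum W_i(X_1,\dots,X_n)Y_i$. Let $R_L(n,\mathcal C)$ be the smallest maximum risk over $\mathcal C$ among such smoothers. A smoother is called *best* if its maximum risk is $R_L(n,\mathcal C)(1+o_P(1))$.

**Theorem 1.** Assume Conditions 1–3. Assume also either Condition 4 or $\Phi_n=O(n^{-4/5})$.

(a) If $\Phi_n\to0$, then $R_L(n,\mathcal C_2)/\Phi_n$ and its reciprocal are both $O_P(1)$.

(b) Under Condition 5, $\Phi_n\to0$,
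$$R_L(n,\mathcal C_2)=\Phi_n(1+o_P(1)),$$
and $\hat m_\Gamma$ is a best linear smoother.

For $\Gamma=I$, (2.2) gives $\Phi_n\sim\kappa n^{-4/5}$, so Fan's theorem is recovered with no added assumption. Theorem 1 also shows how far his conclusion extends.

**Corollary 1.** Assume Conditions 1–3 and 5.

(a) If $v_n=o(n^{-4/5})$, then $R_L(n,\mathcal C_2)=\kappa n^{-4/5}(1+o_P(1))$ and $\hat m_0$ is best.

(b) Suppose that Conditions 4 and 5(i) hold and that the correlation at lag $k$ is asymptotic to $Ak^{-\theta}$, with $A,\theta>0$. Then $\hat m_0$ is best over $\mathcal C_2$ if and only if $\theta>4/5$.

In part (a) the correlation is of no use. The errors correlated with a given observation near $x$ typically belong to design points far from $x$, where members of $\mathcal C_2$ can be rough enough to hide them. A little global smoothness changes this.

**Theorem 2.** Assume Conditions 1–4 and 6, and $V_n\to0$. If $1/2<\alpha\le1$, then
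$$R_L(n,\mathcal C_{2,\alpha})=\{\sigma^2(x)V_n+\kappa T_n^{-4/5}\}(1+o_P(1)).$$

No structure is imposed on $\Gamma$ here. For constant $\sigma$, the condition $V_n\to0$ is needed even to estimate a constant $m$ consistently by a linear smoother.

The diagonal of the inverse covariance matrix already appears in the variance of Wang's (2003) estimator, and the separation into two terms appears at the level of rates in Yang (2001). Theorem 2 shows that these ingredients give the exact linear minimax risk. The next theorem determines how much smoothness is needed.

**Theorem 3.** Assume Conditions 1–6 and $v_n=o(n^{-4/5})$.

(a) If $\alpha<2/5$, then $R_L(n,\mathcal C_{2,\alpha})=\kappa n^{-4/5}(1+o_P(1))$. The same holds for all $\alpha<1/2$ if Condition 5(ii) holds and $\max_{i\ne j}|\Gamma_{ij}|=O(n^{-1/2})$.

(b) Let $\alpha>2/5$. Suppose that Condition 5(i) holds, or that $\Gamma$ is block diagonal with blocks of bounded size. Then $R_L(n,\mathcal C_{2,\alpha})=\kappa T_n^{-4/5}(1+o_P(1))$. Under Condition 5(i),
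$$T_n/n\to\mathcal I:=(2\pi)^{-1}\int_{-\pi}^\pi S^{-1}.$$

We do not determine the constants at the critical exponents themselves.

*Remark 2.* For Gaussian observations and a convex class, the minimax affine risk for a linear functional is at most 1.25 times the minimax risk (Donoho 1994). Our classes are symmetric, so affine smoothers do no better than linear ones. If the errors are Gaussian given the design, the minimax risk among all estimators therefore lies between $.8R_L$ and $R_L$.

## 5. EXAMPLES

In these examples $\sigma$ is constant and Conditions 1 and 6 hold.

*Example 1.* For autoregressive errors with $\Gamma_{jk}=\rho^{|j-k|}$, we have $\mathcal I=(1+\rho^2)/(1-\rho^2)$. Following Fan, define efficiency as $(R_L/\text{maximum risk})^{5/4}$. Table 2 follows from Proposition 1, Corollary 1, and Theorem 3.

*Table 2. Limiting Efficiency (%) of the Local Linear Smoother*

| Class | $\rho=.3$ | $\rho=.5$ | $\rho=.7$ | $\rho=.9$ |
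|---|---|---|---|---|
| $\mathcal C_2$, or $\mathcal C_{2,\alpha}$ with $\alpha<2/5$ | 100 | 100 | 100 | 100 |
| $\mathcal C_{2,\alpha}$ with $\alpha>2/5$ | 83.5 | 60.0 | 34.2 | 10.5 |

*Example 2.* Let the first $k$ errors be uncorrelated with all others, and let the remaining errors have common correlation $1/2$, where $k\to\infty$ and $k\le n^{4/5}$. A total weight $s$ on the second group costs at least $\sigma^2s^2/2$ in (2.1), so $\Phi_n\sim\kappa k^{-4/5}$. On the other hand, $V_n\sim1/k$. Thus the rate over $\mathcal C_2$ can be slower than both $V_n$ and $n^{-4/5}$.

*Example 3.* Let $e_i=\rho^{1/2}(-1)^iZ_0+(1-\rho)^{1/2}Z_i$, with $0<\rho<1$ and iid standard normal $Z_i$. Averaging the local linear smoothers from the odd and the even observations cancels $Z_0$. With bandwidth $H\{(1-\rho)/n\}^{1/5}$, the maximum risk is asymptotic to $(1-\rho)^{4/5}\Phi_n$. Hence stationarity without a spectral density does not suffice in Theorem 1(b).

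*Example 4.* For $n=2k$ and $0<\rho<1$, let
$$\Gamma=\begin{pmatrix}I&\rho U\\ \rho U'&I\end{pmatrix},\qquad U_{jl}=\Big(\frac2{k+1}\Big)^{1/2}\sin\frac{\pi jl}{k+1}.$$
The matrix $U$ is orthogonal, so $T_n=n/(1-\rho^2)$. By Theorem 3(a), the formula of Theorem 2 fails for every $\alpha<1/2$. The exponent $1/2$ in that theorem therefore cannot be lowered.

## APPENDIX: PROOFS

### A.1 Preliminaries

By translating and rescaling, take $x=0$ and $\sigma(0)=1$. Put $c=C/2$ and $f_0=f(0)$, so that

$$\kappa=c^2H^4/5=3/(4f_0H).\tag{A.1}$$

Call a remainder $r$ *admissible* if it meets the constraints of the class under study. For weights $w$, always write $u_i=w_i\sigma(X_i)$, and set
$$\|u\|_\Gamma^2=u'\Gamma u,\qquad\beta(w)=\sup_{r\text{ admissible}}\Big|\sum w_ir(X_i)\Big|,\qquad N(w)^2=\|u\|_\Gamma^2+\beta(w)^2.$$
Then $N$ is a norm and $\|u\|_2^2\le N(w)^2/\gamma$. Also $\beta(w)\le c\sum|w_i|X_i^2$, with equality almost surely for $\mathcal C_2$.

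Call $w$ *feasible* if $\sum w_i=1$ and $\sum w_iX_i=0$. The maximum risk is $N(w)^2$ for feasible $w$ and is infinite otherwise. Hence $R=R_L$ is the minimum of $N^2$ over feasible weights. For independent errors this is the program of Sacks and Ylvisaker (1978), and the vector $g$ in Section A.2 is modeled on their solution.

We shall use the following fact. If $U_n\ge0$, then

$$EU_n\le1+o(1)\ \text{ and }\ U_n\ge1-o_P(1)\quad\text{imply}\quad U_n\to_P1.\tag{A.2}$$

Indeed, $E|U_n-1|=E(U_n-1)+2E(1-U_n)_+$, and the last term tends to 0 by bounded convergence.

Under Condition 5, for each $\epsilon>0$ there are a constant $M\ge1$, free of $n$, and matrices $B$ with

$$0\preceq B\preceq\Gamma,\qquad\|B\|\le M,\qquad B_{ii}\ge1-\epsilon.\tag{A.3}$$

In case (i) take the Toeplitz matrix of $\min(S,M)$, and in case (ii) take $B=\Gamma$. Since $\|\Gamma\|\le M+\operatorname{tr}(\Gamma-B)\le M+\epsilon n$, it follows that $\|\Gamma\|=o(n)$. Hence $v_n\to0$ and $\Phi_n\to0$.

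**Lemma 1.** Let $s_n\to0$, $n^{-4/5}=O(s_n)$, $N(w)^2=O_P(s_n)$, and $\sum w_i\to_P1$. Suppose either that $\sum w_iX_i=o_P(n^{-1/5})$, or that Condition 4 holds and $\sum w_iX_i=O_P(s_n^{1/2})$. Then the weights $\bar w$ in (2.4) are feasible with probability tending to 1, and $N(\bar w)^2\le N(w)^2+o_P(s_n)$.

*Proof.* The sum $\sum d_iX_i$ has mean tending to 1 and variance $O(1/(n\delta))$. The variables $d_i\sigma(X_i)$ are independent and centered, so their expected squared $\Gamma$-norm is $O(1/(n\delta^3))=O(\delta^2)$. Also $E\beta(d)=O(\delta)$. Thus $N(d)=O_P(\delta)$.

The sum $\sum d_i$ has variance $O(\delta^2)$ and mean $\frac3{2\delta^3}\int_{-\delta}^\delta y(1/\sigma(y)-1)\,dy$. This mean is $O(1/\delta)$, and it is $O(1)$ under Condition 4. In either case $\vartheta N(d)=o_P(s_n^{1/2})$ and $\vartheta\sum d_i=o_P(1)$. The triangle inequality completes the proof. ∎

**Lemma 2.** For feasible $w$, we have $\sum u_i\to_P1$ in each of two cases: (i) Condition 4 holds and $N(w)=o_P(1)$; (ii) the class is $\mathcal C_2$ and $N(w)=O_P(n^{-2/5})$.

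*Proof.* In case (i), $\sigma(y)-1-\sigma'(0)y$ is a fixed multiple of an admissible remainder; for $\mathcal C_{2,\alpha}$ this uses Condition 6. Hence $\sum u_i-1=O(\beta(w))$.

In case (ii), Cauchy–Schwarz gives $\sum_{|X_i|\le\delta}|w_i|=O_P((n\delta)^{1/2}n^{-2/5})=O_P(1)$. Also $\sum_{|X_i|>a}|w_i|\le\beta(w)/(ca^2)$, which is $O_P(1)$ for $a=\delta$ and $o_P(1)$ for $a=\delta^{1/2}$. Condition 2 now gives $\sum w_i(\sigma(X_i)-1)=o_P(1)$. ∎

The next two lemmas use the bound

$$\operatorname{var}(z'Az)\le\sum_iA_{ii}^2Ez_i^4+2\sum_{i\ne j}A_{ij}^2Ez_i^2Ez_j^2,\tag{A.4}$$

valid for independent centered $z_i$ and symmetric $A$.

**Lemma 3.** Let the $z_i$ be iid and centered, with $Ez_1^4=o(n(Ez_1^2)^2)$. Let $A\succeq0$ have diagonal entries in $[1,1/\gamma]$ and $\|A\|=o(n)$. Then for nonrandom vectors $a$,
$$(a+z)'A(a+z)=(a'Aa+Ez_1^2\operatorname{tr}A)(1+o_P(1)).$$

*Proof.* Apply Chebyshev's inequality, using (A.4), $\sum A_{ij}^2\le\|A\|\operatorname{tr}A$, and $\operatorname{var}(a'Az)\le\|A\|\,a'Aa\,Ez_1^2$. ∎

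**Lemma 4.** Let $B$ satisfy (A.3). Let $g_i$ be a function of $X_i$ with $|g_i|\le\tau$ and $P(g_i\ne0)\le p\le1/M$. Put $z=g-Eg$, $G=\sum Eg_i^2$, and $\xi_i=\sum_{j\ne i}B_{ij}z_j$. Then $Bz=g+\xi+\eta$, where
$$E\|\eta\|_2^2\le(\epsilon^2+p)G,\qquad\sum E\xi_i^2\le MG,\qquad E\xi_i^4\le7\tau^2E\xi_i^2.$$
Moreover, $Ez'Bz\le G$, $\operatorname{var}(z'Bz)\le6\tau^2G$, and $E(b'Bz)^2\le\tau^2b'\Gamma b$ for nonrandom $b$.

*Proof.* We have $\eta_i=(B_{ii}-1)z_i-Eg_i$ and $(Eg_i)^2\le pEg_i^2$, which give the first bound. The second follows from $\sum_iB_{ij}^2\le MB_{jj}\le M$.

Next, $Ez_j^2\le p\tau^2$, so $E\xi_i^2\le\tau^2$. Since $|B_{ij}z_j|\le2\tau$,
$$E\xi_i^4\le3(E\xi_i^2)^2+\sum_{j\ne i}E(B_{ij}z_j)^4\le7\tau^2E\xi_i^2.\tag{A.5}$$
The remaining claims follow from $B_{ii}\le1$, from (A.4), and from $\|Bb\|_2^2\le Mb'\Gamma b$. ∎

### A.2 Proof of Theorem 1

Write $\Phi=\Phi_n$, $Q=\kappa\|b\|_{5/3}^2$, $\lambda=(Q/5)^{1/2}$, and $h_*=\max h_i\le H$. The first-order condition for (2.1) is

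$$\Gamma b+t=\Phi\mathbf 1,\qquad t_i=\kappa\|b\|_{5/3}^{1/3}\operatorname{sgn}(b_i)|b_i|^{2/3}.\tag{A.6}$$

The multiplier is identified as $\Phi$ by taking the inner product with $b$. By (A.1),

$$\sum t_ib_i=Q,\qquad|t_i|=\lambda ch_i^2,\qquad b_i=\tfrac43f_0t_ih_i.\tag{A.7}$$

We first show that no single observation is influential.

**Lemma 5.** Under Condition 5, $\max b_i^2=o(\Phi)$.

*Proof.* In case (ii), (2.2) gives $b'\Gamma b\le v_n=O(1/n)$. By (A.6), $|t_i|\le\Phi+(b'\Gamma b)^{1/2}=O(n^{-1/2})=o(\lambda)$. Thus $h_*\to0$, and $b_i^2=(Q/\kappa)(h_i/H)^6$ gives the claim.

In case (i), suppose that $|b_{i_n}|\ge\epsilon\Phi^{1/2}$ along a subsequence. Define $a_j^{(n)}=b_{i_n+j}/\Phi^{1/2}$ for $j\in D_n=\{1-i_n,\dots,n-i_n\}$, and $a_j^{(n)}=0$ for other integers $j$. Let $(e_j)_{j\in\mathbb Z}$ be a stationary sequence with the given correlations, and put $Z_n=\sum a_j^{(n)}e_j$. Then $EZ_n^2+\kappa\|a^{(n)}\|_{5/3}^2=1$.

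Pass to a subsequence along which the $D_n$ increase, $Z_n\to Z$ weakly in $L_2$, $a^{(n)}\to a$ weakly in $\ell_{5/3}$, and $\|a^{(n)}\|_{5/3}\to A$. Then $A\ge|a_0|\ge\epsilon$. Divide (A.6) by $\Phi^{1/2}$ and use $\Phi\to0$ to obtain
$$E(Ze_j)+\kappa A^{1/3}\operatorname{sgn}(a_j)|a_j|^{2/3}=0,\qquad j\in\textstyle\bigcup D_n.$$
Multiply by $a_j^{(n)}$, sum over $j$, and let $n\to\infty$ again. Because $(|a_j|^{2/3})\in\ell_{5/2}$, the limit is $EZ^2+\kappa A^{1/3}\sum|a_j|^{5/3}=0$. This contradicts $|a_0|\ge\epsilon$. ∎

Lemma 5 says that $Qh_*^6=o(\Phi)$. By passing to subsequences, it suffices to prove part (b) in two cases:

$$\text{(I) }h_*\to0,\qquad\qquad\text{(II) }Q/\Phi\to0.$$

*Upper bound.* For the weights (2.3), the $u_i$ are independent with $Eu_i=b_i$. Hence $E\|u\|_\Gamma^2\le b'\Gamma b+\sum Eu_i^2$. By (A.7),
$$\sum\frac{3b_i^2}{5f_0h_i}=\frac45Q,\qquad\frac c5\sum|b_i|h_i^2=\lambda.$$
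Since $\int K^2=3/5$ and $\int y^2K=1/5$, these two expressions are of the same order as $\sum Eu_i^2$ and $E\beta(w)$, respectively. In case (I) they are asymptotically equal to them. Also $\operatorname{var}\beta(w)=O(h_*^4Q)$. Therefore

$$EN(w)^2\le\Phi+O(Q)\ \text{ always},\qquad EN(w)^2\le\Phi(1+o(1))\ \text{ in cases (I) and (II)}.\tag{A.8}$$

We next check the hypotheses of Lemma 1 with $s_n=\Phi$. The variables $\sum w_i-1$ and $\sum w_iX_i$ have variances $O(Q)$ and means
$$\sum_ib_i\int y^lK_{h_i\wedge h_0}(y)(1/\sigma(y)-1)\,dy,\qquad l=0,1.$$
Under Condition 4, both means are $O(\sum|b_i|h_i^2)=O(Q^{1/2})$.

If instead $\Phi=O(n^{-4/5})$, then $\|b\|_1\le n^{2/5}\|b\|_{5/3}=O(1)$ and $\sum|b_i|h_i^2=O(n^{-2/5})$. Put $\Delta_i=\sup_{|y|\le h_i}|1/\sigma(y)-1|$. Splitting the sum at $h_i=n^{-1/10}$ shows that $\sum|b_i|\Delta_i^2\to0$. By Cauchy–Schwarz, the two means are then $o(1)$ and $o(n^{-1/5})$.

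Thus Lemma 1 applies in both situations. With probability tending to 1,

$$R\le N(\bar w)^2\le N(w)^2+o_P(\Phi)=O_P(\Phi).\tag{A.9}$$

*Lower bound.* Now let $w$ be feasible with $N(w)^2=R$. By (A.9) and Lemma 2, $\sum u_i\to_P1$. Put $g_i=t_i(1-X_i^2/h_i^2)_+$, with $g_i=0$ if $b_i=0$. By (A.6),

$$\Phi\sum u_i=u'\Gamma b+u'g+u'(t-g).\tag{A.10}$$

Since $\frac{16}{15}f_0\sum t_i^2h_i=\frac45Q$, we have $G=\sum Eg_i^2=O(Q)$, and $G\sim\frac45Q$ in case (I). Also $|t_i-g_i|=\lambda c\min(X_i^2,h_i^2)$, so
$$|u'(t-g)|\le\lambda\beta(w)\sup_y\sigma(y)\min(1,h_*^2/y^2).$$
The supremum is bounded, and it tends to 1 in case (I). Using $\|u\|_2^2\le R/\gamma$ in (A.10) gives
$$\Phi(1+o_P(1))\le R^{1/2}\{\Phi^{1/2}+O_P(Q^{1/2})\}.$$
This proves part (a). It also gives $R\ge\Phi(1-o_P(1))$ in case (II).

In case (I), apply Lemma 4 with $\tau=\lambda ch_*^2$ and $p=O(h_*)$. Let $\epsilon\to0$ in (A.3) so slowly that $Mh_*\epsilon^{-1/2}\to0$. Substitute $g=Bz-\xi-\eta$ in (A.10). By Cauchy–Schwarz and $\tau^2=o(Q)$,
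$$\begin{aligned}u'\Gamma b+u'Bz&=u'(\Gamma-B)b+u'B(b+z)\\&\le\|u\|_\Gamma(b'\Gamma b+2b'Bz+z'Bz)^{1/2}\\&\le\|u\|_\Gamma\{b'\Gamma b+\tfrac45Q+o_P(\Phi)\}^{1/2}.\end{aligned}$$
Also $u'\eta=o_P((RQ)^{1/2})$.

The vector $\xi$ need not be small in $\ell_2$, but most of it can be charged to the bias. The indices with $|\xi_i|\le\epsilon\lambda cX_i^2$ contribute $O(\epsilon\lambda\beta(w))$ to $u'\xi$. For the other indices, note that $\xi_i$ is independent of $X_i$, and that
$$E|\xi_i|^{5/2}\le(E\xi_i^2)^{3/4}(E\xi_i^4)^{1/4}\le7^{1/4}\tau^{1/2}E\xi_i^2.$$
Hence
$$\sum E\,\xi_i^21(|\xi_i|>\epsilon\lambda cX_i^2)\le\frac{2\sup f}{(\epsilon\lambda c)^{1/2}}\sum E|\xi_i|^{5/2}=O(Mh_*\epsilon^{-1/2}Q)=o(Q).$$
Thus $u'\xi=o_P((RQ)^{1/2})$. Because $\lambda^2=Q/5$, (A.10) becomes
$$\Phi(1+o_P(1))\le\|u\|_\Gamma(b'\Gamma b+\tfrac45Q)^{1/2}+\beta(w)\lambda+o_P((R\Phi)^{1/2})\le(R\Phi)^{1/2}(1+o_P(1)).$$

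So $R\ge\Phi(1-o_P(1))$ in both cases. Now apply (A.2) to $N(w)^2/\Phi$ for the weights (2.3), using (A.8) and (A.9). It shows that $R/\Phi$ and $N(\bar w)^2/\Phi$ both tend to 1 in probability. ∎

### A.3 Proofs of Proposition 1 and Corollary 1

With $h=Hn^{-1/5}$, the law of large numbers shows that $\hat m_0$ has weights
$$K_h(X_i)(A_0+A_1X_i/h)/(nf_0),\qquad A_0\to_P1,\quad A_1\to_P0.$$
By Lemma 3, the vector with entries $K_h(X_i)\sigma(X_i)/(nf_0)$ has squared $\Gamma$-norm $(v_n+\frac45\kappa n^{-4/5})(1+o_P(1))$. With the extra factor $X_i/h$, the expected squared norm is $O(v_n+n^{-4/5})$, so the term in $A_1$ is negligible.

The maximum bias is $(ch^2/5)(1+o_P(1))$. It is attained asymptotically by $c\min(y^2,h^2)$, which is eventually admissible in either class. Its square is asymptotic to $\kappa n^{-4/5}/5$. This proves Proposition 1. Corollary 1(a) follows from it, (2.2), and Theorem 1.

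In Corollary 1(b), $\theta>4/5$ implies $v_n=o(n^{-4/5})$. Let $\theta\le4/5$, and take $b_i\propto\psi(i/n)$, where $\psi$ is continuous on $[0,1]$ with integral 1. Multiplied by $n^\theta$, the objective in (2.1) converges to
$$A\iint\psi(y)\psi(z)|y-z|^{-\theta}\,dy\,dz+1(\theta=4/5)\,\kappa\Big(\int|\psi|^{5/3}\Big)^{6/5}.$$
For $\psi=1+s\phi$ with $\int\phi=0$, the derivative at $s=0$ is
$$\frac{2A}{1-\theta}\int\phi(y)\{y^{1-\theta}+(1-y)^{1-\theta}\}\,dy.$$
This is nonzero for some $\phi$. Hence $\limsup\Phi_n/(v_n+\kappa n^{-4/5})<1$, and $\hat m_0$ is not best. ∎

### A.4 Proof of Theorem 2

Write $V=V_n$, $T=T_n\in[n,n/\gamma]$, $\Psi=V+\kappa T^{-4/5}$, and $h=HT^{-1/5}$.

*Upper bound.* Take a nonrandom vector $b$ and a nonrandom symmetric matrix $W$ with

$$\begin{gathered}\mathbf 1'b=1,\qquad b'\Gamma b\le V+o(\Psi),\\ \operatorname{tr}W=1,\qquad\|W\|=O(1/n),\qquad\operatorname{tr}(W\Gamma W)\le(1+o(1))/T.\end{gathered}\tag{A.11}$$

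For Theorem 2, use $b=V\Gamma^{-1}\mathbf 1$ and $W=\Gamma^{-1}/T$. The construction uses auxiliary randomization. Each realization of it is a linear smoother, and so bounds $R$ from above.

*Step 1: weights with the right variance.* Put each index in a set $J$ independently with probability $\epsilon=1/\log n$. Let $X_i^*=X_i$ for $i\notin J$, and let $X_i^*$ be a fresh draw from $f$ for $i\in J$. Then $X^*$ is an iid sample independent of $J$. Given $(X^*,J)$, the $X_i$ with $i\in J$ are iid with density $f$. Define
$$k_i=K_h(X_i^*)/f(X_i^*)-1,\qquad u^*=b+Wk,\qquad u_i^\circ=u_i^*1(i\notin J)/(1-\epsilon).$$
For large $n$, $Ek_i=0$, and $Ek_i^2\sim3/(5f_0h)$. Hence

$$E\|u^*\|_\Gamma^2\le V+\tfrac45\kappa T^{-4/5}+o(\Psi),\qquad\|u^*\|_2^2=O_P(\Psi).\tag{A.12}$$

Moreover, $E(\|u^\circ-u^*\|_\Gamma^2\mid X^*)=\epsilon\|u^*\|_2^2/(1-\epsilon)=o_P(\Psi)$. Since $E(\mathbf 1'Wk)^2=O(n^{-4/5})$, we also have $\chi:=\sum u_i^\circ\to_P1$.

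*Step 2: removing the bias from distant points.* Split $\mathcal X$ into equal cells $\mathcal X_l$ of length $\ell\asymp(\log n)^3/n$. Let $\pi$ and $\mu$ be the vectors with entries $\int_{\mathcal X_l}K_h$ and $\int_{\mathcal X_l}f$. Let $\phi_i$ be the indicator vector of the cell containing $X_i^*$, and put
$$\zeta=\sum_iu_i^\circ(\pi-\phi_i).$$
The entries of $\zeta$ sum to 0.

We claim that $\|\zeta\|_2^2=O_P(\Psi)$. Replacing $u^\circ$ by $u^*$ changes $\zeta$ by $O_P(\epsilon^{1/2}\|u^*\|_2)$. With $\psi_i=\phi_i-\mu$, we have $E\psi_i=0$, $\|\psi_i\|_2\le2$, and $Ek_i\psi_i=\pi-\mu$. Because $\operatorname{tr}W=1$,
$$\sum_iu_i^*(\pi-\phi_i)=(\mathbf 1'Wk)(\pi-\mu)-\sum_ib_i\psi_i-\sum_iW_{ii}(k_i\psi_i-Ek_i\psi_i)-\sum_{i\ne j}W_{ij}k_j\psi_i.$$
In the last sum, terms belonging to different pairs $\{i,j\}$ are orthogonal. The expected squared norm of the right side is therefore $O(n^{-4/5}+\|b\|_2^2+h^{-1}\sum W_{ij}^2)=O(\Psi)$, which proves the claim.

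Let $n_l$ count the indices $i\in J$ with $X_i\in\mathcal X_l$. It is binomial with mean of order $(\log n)^2$. By Chernoff's bound, $\min n_l\ge\log n$ with probability tending to 1. On that event, put $u_i^\dagger=\zeta_l/n_l$ for $i\in J$ with $X_i\in\mathcal X_l$. In all other cases put $u_i^\dagger=0$.

Given $(X^*,J)$, the $u_i^\dagger$ with $i\in J$ are exchangeable and sum to 0. Their second-moment matrix is thus a multiple of the centering projection on $J$. Since $\Gamma\succeq0$ has unit diagonal,
$$E(\|u^\dagger\|_\Gamma^2\mid X^*,J)\le2E(\|u^\dagger\|_2^2\mid X^*,J)\le2\|\zeta\|_2^2/\log n=o_P(\Psi).$$

*Step 3: the risk.* Let $u=u^\circ+u^\dagger$ and $w_i=u_i/\sigma(X_i)$. With probability tending to 1, $\sum_{X_i\in\mathcal X_l}u_i=\chi\pi_l$ for every $l$. Also $\|u\|_1+|\chi|=O(\|u^*\|_1)$. Approximating $q/\sigma$ by a constant on each cell gives
$$\sum w_iq(X_i)=\chi\int K_h\,q/\sigma+O(\ell^\alpha\|u^*\|_1),$$
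uniformly for $q=1$, $q(y)=y$, and all admissible remainders $q$. Suppose that

$$\ell^\alpha\|u^*\|_1=o_P(\Psi^{1/2}).\tag{A.13}$$

This holds for $\alpha>1/2$, because $\|u^*\|_1\le n^{1/2}\|u^*\|_2$. Then $\sum w_i\to_P1$, $\sum w_iX_i=O_P(\Psi^{1/2})$, and $\beta(w)\le ch^2/5+o_P(\Psi^{1/2})$. Lemma 1 gives

$$R\le\|u^*\|_\Gamma^2+\tfrac15\kappa T^{-4/5}+o_P(\Psi).\tag{A.14}$$

*Lower bound.* This argument, which adds a constant to Fan's least favorable function, applies to every $0<\alpha\le1$ once $R=o_P(1)$ is known. Let $w$ be optimal, so that $\sum u_i\to_P1$ by Lemma 2.

Put $g_i=c(h^2-X_i^2)_+$ and $z=g-Eg$. Then $Eg_1=o(h^2)$ and $TEz_1^2\to4$. The function $c\sigma(y)\min(y^2,h^2)$ has Lipschitz constant $O(h)$, and it is $1+o(1)$ times an admissible remainder. Hence

$$|u'(ch^2\mathbf 1-g)|\le(1+o(1))\beta(w).\tag{A.15}$$

Let $a=5V/(ch^2)$. By Cauchy–Schwarz and Lemma 3 with $A=\Gamma^{-1}$,
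$$\begin{aligned}(a+ch^2-Eg_1)\sum u_i&=u'(a\mathbf 1+z)+u'(ch^2\mathbf 1-g)\\&\le R^{1/2}(a^2/V+5)^{1/2}(1+o_P(1)).\end{aligned}$$
Since $(a+ch^2)^2/(a^2/V+5)=V+c^2h^4/5=\Psi$, we obtain $R\ge\Psi(1-o_P(1))$. Together with (A.12), (A.14), and (A.2), this proves the theorem. ∎

### A.5 Proof of Theorem 3

*Part (a).* Proposition 1 gives the upper bound. For the lower bound, let $w$ be optimal, $h=Hn^{-1/5}$, and $g_i=c(h^2-X_i^2)_+$. Apply Lemma 4 with $\tau=ch^2$ and $p=O(h)$; here $G\to4$. Put $\Lambda=\log n$, and let $\epsilon\to0$ so slowly that $M=o(\Lambda)$. By Lemma 2, (A.15), and $g=Bz-\xi-\eta$,
$$ch^2(1+o_P(1))\le2\|u\|_\Gamma+\beta(w)+|u'\xi|+o_P(R^{1/2}).$$
The first two terms on the right total at most $(5R)^{1/2}$, and $c^2h^4/5=\kappa n^{-4/5}$. It remains to show that $u'\xi=o_P(R^{1/2})$.

Call an index $i$ *good* if
$$|\xi_i|\le\Lambda\tau,\qquad|X_i|\ge h^{1/2},\qquad\min_{j\ne i}|X_i-X_j|\ge2/(n\Lambda).$$
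The other design points determine $\xi_i$. Given them, the last two requirements fail with probability $O(h^{1/2}+\Lambda^{-1})$. The fourth-moment bound in Lemma 4 handles the first requirement, and so
$$E\sum_{i\text{ not good}}\xi_i^2=O\{M(\Lambda^{-2}+h^{1/2}+\Lambda^{-1})\}\to0.$$
These indices therefore contribute $o_P(R^{1/2})$ to $u'\xi$.

The good indices contribute $\sum w_ir_1(X_i)$, where
$$r_1(y)=\sum_{i\text{ good}}\xi_i\sigma(X_i)(1-n\Lambda|y-X_i|)_+.$$
At most one summand is nonzero at any point. Thus $|r_1(y)|\le O(\Lambda\tau/h)\,y^2$, and the Hölder constant of $r_1$ is $O(\Lambda\tau(n\Lambda)^\alpha)$. For $\alpha<2/5$, both coefficients tend to 0. The contribution is then $o(1)\beta(w)$, as required.

For the second assertion, take $B=\Gamma$. Then $E\xi_i^2=O(1/n)$ and $|B_{ij}z_j|=O(n^{-1/2})$ for $j\ne i$. The first inequality in (A.5) gives $E\xi_i^4=O(1/n)E\xi_i^2$. We may therefore replace $\tau$ by $n^{-1/2}$ in the definition of a good index, and the argument works for all $\alpha<1/2$.

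*Part (b).* We use Section A.4 with $b=\mathbf 1/n$, noting that $V\le v_n=o(\Psi)$. Since $E\|u^*\|_1\le1+2\sum|W_{ij}|$, (A.13) holds for $\alpha>2/5$ provided that $\sum|W_{ij}|=O(\log n)$. For bounded blocks, $W=\Gamma^{-1}/T$ has this property.

Under Condition 5(i), let $F$ be the Fejér mean of $1/S$ of degree $\nu=\lceil\log n\rceil$. Then $0\le F\le1/\gamma$, the mean of $F$ is $\mathcal I$, and $F\to1/S$ almost everywhere. Let $W$ be the Toeplitz matrix of $F$ divided by $n\mathcal I$. Then $\operatorname{tr}W=1$, $\|W\|=O(1/n)$, and $\sum|W_{ij}|=O(\nu)$.

All but at most $2\nu$ columns of $W$ have squared $\Gamma$-norm $(n\mathcal I)^{-2}(2\pi)^{-1}\int F^2S$. Each remaining column has squared $\Gamma$-norm $O(\nu^2/n^2)$. Dominated convergence gives $\operatorname{tr}(W\Gamma W)\sim1/(n\mathcal I)$.

Finally, let $\hat a$ be the trigonometric polynomial whose coefficients form the $j$th column of $\Gamma^{-1}$. Then
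$$\{(\Gamma^{-1})_{jj}\}^2\le\Big(\frac1{2\pi}\int|\hat a|\Big)^2\le\frac{\mathcal I}{2\pi}\int|\hat a|^2S=\mathcal I\,(\Gamma^{-1})_{jj},$$
so $T\le n\mathcal I$. Conversely, $1=(\operatorname{tr}W)^2\le T\operatorname{tr}(W\Gamma W)$. Hence $T\sim n\mathcal I$ and (A.11) holds. Section A.4 now gives the result. ∎
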